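# A finite-sample Wilks inequality for concave likelihoods with finite-support responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the log-likelihood ratio $\Lambda_n$ in correctly specified models for $n$ independent, finite-support responses whose log-probabilities are concave on a convex subset of $\mathbb R^d$. If every nonzero probability under the true parameter is at least $p$, then $\mathsf P(\Lambda_n>t)\le\{66t/(pd)\}^{2d}e^{-t}$ for all $t\ge 3d$. This bound is free of $n$ and needs no smoothness, identifiability, interior true parameter, or condition on the design. If no true probability is zero, a bound of the same kind holds for the Hellinger error of maximum likelihood estimators. With at most $M$ distinct predictor values, at most $K\ge2$ support points, $p\le 1/2$, and $3\le d\le M$, the worst-case mean of $\Lambda_n$ is $d\log\min(1/p,MK/d)$ up to universal constants. We also find the exact worst-case mean of $e^{\Lambda_n}$, for which quasi-concavity suffices. The proofs apply Helly's theorem to random blocks of observations.

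## 1 Introduction

Likelihood ratios for discrete responses are usually compared with a chi-square distribution. The justification, due to Wilks (1938), assumes a locally quadratic log-likelihood and a sample that is large relative to the number of parameters. In applications the design may be nearly singular, the parameter may be on a boundary, and the maximum likelihood estimator may not exist. We ask how much of Wilks' conclusion follows from concavity and finite support alone.

Our starting point is the model of Ekvall and Bottai (2023),
$$
f_\theta(y\mid x)=R\{b(y,x,\theta)\}-R\{a(y,x,\theta)\},\tag{1}
$$
where $R$ is a distribution function with log-concave density $r$, and $a$ and $b$ are affine in $\theta\in\mathbb R^d$. Concavity of such log-likelihoods goes back to Burridge (1981) and Pratt (1981), and follows from results of Prékopa (1973). Ekvall and Bottai prove asymptotic normality for fixed $d$ and rates for sparse estimation. They assume that $r$ is smooth and strictly log-concave, that the endpoints stay in compact sets, and that a model matrix satisfies an eigenvalue condition.

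Finite-sample results on likelihood ratios include those of Wong and Shen (1995), under entropy conditions, and Spokoiny (2012), under local regularity conditions. Agrawal (2020) gives a bound free of $n$ for the saturated multinomial model. Wasserman et al. (2020) avoid regularity conditions by splitting the sample, which changes the statistic. Sur et al. (2019) show that the chi-square approximation fails in logistic regression when $d$ is proportional to $n$.

The closest work is by Chardon et al. (2026). For binary logistic regression with $3\le d\le n$, they show that the worst-case $1-\alpha$ quantile of the log-likelihood ratio has order $d\log(en/d)+\log(1/\alpha)$. They bound the mean likelihood ratio by $\sum_{j\le d}\binom nj$, and they remove the dependence on $n$ in special settings, including $d=1$ and Gaussian designs.

We treat every concave likelihood for independent, finite-support responses. The main result says that the log-likelihood ratio has Wilks' order $d+\log(1/\alpha)$, for every sample size and design, when the nonzero true probabilities are bounded away from zero. Without that condition, the cost for the mean is at most logarithmic in the number of cells formed by the distinct predictor values and support points. Lower bounds within (1) show that both kinds of dependence are necessary.

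## 2 Model

Let $\Theta\subseteq\mathbb R^d$ be convex. Suppose $Y_1,\dots,Y_n$ are independent and $Y_i$ has mass function $f^i_{\theta_*}$ on a finite set $\mathcal Y_i$, for some $\theta_*\in\Theta$. Non-stochastic predictors are absorbed in the superscript $i$. Unless stated otherwise, the following is our only further assumption.

**Assumption 1.** For every $i$ and $y\in\mathcal Y_i$, the map $\theta\mapsto\log f^i_\theta(y)\in[-\infty,0]$ is concave on $\Theta$.

**Example 1** (Interval-censored regression with known scale). Let the $W_i$ be independent with log-concave density $r$. Let $Y_i=j$ when $t^i_{j-1}<x_i^{\mathsf T}\theta+W_i\le t^i_j$, for known cut points $-\infty=t_0^i<\dots<t^i_{K_i}=\infty$. This is a case of (1). So are the versions with unknown scale or unknown cut points, suitably parameterized.

**Example 2** (Unordered and multivariate responses). Let $X_i$ be a matrix and $W_i$ a random vector with log-concave density. Let $Y_i$ record which cell of a fixed, finite, convex partition contains $X_i\theta+W_i$. Assumption 1 holds by Prékopa's theorem. Special cases include multinomial logit models, and multinomial and multivariate probit models with known covariance.

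Write $\ell_n(\theta)=\sum_i\log f^i_\theta(Y_i)$. For $\tau\ge0$, define
$$
\Lambda_n=\sup_{\theta\in\Theta}\ell_n(\theta)-\ell_n(\theta_*),\qquad
\Lambda_n^\tau=\sup_{\theta\in\Theta}\sum_{i=1}^n\min\left\{\log\frac{f^i_\theta(Y_i)}{f^i_{\theta_*}(Y_i)},\ \tau\right\}.
$$
The suprema need not be attained. Throughout, $p>0$ denotes a lower bound on the nonzero values of $f^i_{\theta_*}(y)$. Thus $\Lambda_n=\Lambda_n^\tau$ almost surely when $\tau=\log(1/p)$. Proofs are in the Appendix.

## 3 Finite-sample properties

### 3.1 Probabilities bounded away from zero

The main inequality concerns the truncated statistic and holds at every true parameter.

**Theorem 3.1.** *Under Assumption 1, for every $n$, $\tau\ge0$, $\lambda\in[1/3,1)$, and $s\in(0,1]$,*
$$
\mathbb E\exp(\lambda\Lambda_n^\tau)\le\left(\frac{48e^{s\tau}}{1-\lambda}\right)^{d(1+1/s)}.\tag{2}
$$

For comparison, Wilks' limit $\chi^2_d/2$ has moment generating function $(1-\lambda)^{-d/2}$. Taking $s=1$ and $\lambda=1/2$ in (2) and using Jensen's inequality gives
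$$
\mathbb E\Lambda_n^\tau\le4d(\tau+\log96).\tag{3}
$$
The proof also applies to densities on any sample space, with the supremum taken over a countable subset of $\Theta$. Finite support lets us remove the truncation.

**Corollary 3.2.** *Under Assumption 1, $\mathbb E\Lambda_n\le4d\log(96/p)$. Moreover, for $\alpha\in(0,1)$ and $t\ge3d$,*
$$
\mathsf P\{\Lambda_n>4d\log(96/p)+2\log(1/\alpha)\}\le\alpha,\qquad
\mathsf P(\Lambda_n>t)\le\left(\frac{66t}{pd}\right)^{2d}e^{-t}.
$$

In model (1) with $r$ positive and $\|\theta_*\|_1$ bounded, the compactness assumption of Ekvall and Bottai (2023) bounds $p$ away from zero. Their smoothness and eigenvalue conditions are not needed here, and $d$ may depend on $n$ in any way.

Concavity cannot be replaced by quasi-concavity of each $f^i_\theta(y)$. To see this, let $x_i=(1,v_i^{\mathsf T})^{\mathsf T}$, with $v_1,\dots,v_n$ in order on the unit circle. Let the success probability of a binary $Y_i$ be $1/2$ if $x_i^{\mathsf T}\theta\le0$ and $1$ otherwise. At $\theta_*=0$ we have $p=1/2$ and $d=3$. A line can cut off any arc, so $\Lambda_n/\log2$ is at least the longest run of successes, which has order $\log n$.

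The next result says that parameters with high likelihood are close to the truth. Define
$$
H^2(\theta)=\sum_{i=1}^nh_i^2(\theta),\qquad h_i^2(\theta)=\frac12\sum_{y\in\mathcal Y_i}\left\{f^i_\theta(y)^{1/2}-f^i_{\theta_*}(y)^{1/2}\right\}^2.
$$

**Theorem 3.3.** *If (a) Assumption 1 holds and (b) $f^i_{\theta_*}(y)\ge p$ for every $i$ and every $y\in\mathcal Y_i$, then for $x,t\ge0$, with probability at least $1-e^{-t}$, every $\theta$ with $\ell_n(\theta)\ge\ell_n(\theta_*)-x$ satisfies*
$$
H^2(\theta)\le104d\{\log(1/p)+2\}+13t+7x.
$$

Under these conditions, any maximum likelihood estimator has average squared Hellinger error $O_{\mathsf P}(d/n)$ for fixed $p$. With $x=4d\log(96/p)+2\log(1/\alpha)$, the convex set $\{\theta:\sup\ell_n-\ell_n(\theta)\le x\}$ covers $\theta_*$ with probability at least $1-\alpha$, and Theorem 3.3 bounds its Hellinger radius.

### 3.2 Arbitrary true parameter

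Say the model has at most $M$ *patterns* if the observations can be divided into at most $M$ groups, within each of which $f^i_\theta$ does not depend on $i$. In regression, $M$ is the number of distinct predictor values. For observations from a single family, $M=1$.

**Theorem 3.4.** *Under Assumption 1, the following hold for every $\theta_*\in\Theta$.*

1. *If there are at most $M$ patterns and $|\mathcal Y_i|\le K$ for all $i$, then for every $n$,*
$$\mathbb E\Lambda_n\le8d\log(1+MK/d)+20d.$$
2. *In Example 1 with $n\ge d$, for every log-concave $r$, every design, and any number of cut points,*
$$\mathbb E\Lambda_n\le4d\log(n/d)+21d.$$

Inequality (2) excludes $\lambda=1$. At that value the worst case depends on $n$ and can be found exactly. Define
$$
S=\sum_{y_1,\dots,y_n}\ \sup_{\theta\in\Theta}\prod_{i=1}^nf^i_\theta(y_i),\qquad
S_i=\sum_{y\in\mathcal Y_i}\sup_{\theta\in\Theta}f^i_\theta(y),
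$$
and note that $1\le S_i\le K_i=|\mathcal Y_i|$. The number $\log S$ is the minimax regret for predicting the responses under logarithmic loss when the design is known (Shtarkov, 1987).

**Theorem 3.5.** *Suppose only that each $\theta\mapsto f^i_\theta(y)$ is quasi-concave on $\Theta$. Then, summing over $I\subseteq\{1,\dots,n\}$,*
$$
\mathbb Ee^{\Lambda_n}\le S\le\sum_{|I|\le d}\prod_{i\in I}(S_i-1)\le\sum_{|I|\le d}\prod_{i\in I}(K_i-1).\tag{4}
$$
*For all $n,d,K_1,\dots,K_n$ and every positive log-concave density $r$ on $\mathbb R$, the last expression equals the supremum of $\mathbb Ee^{\Lambda_n}$ over designs and cut points in Example 1 with $\Theta=\mathbb R^d$.*

For binary responses the last expression is $\sum_{j\le d}\binom nj$, the bound that Chardon et al. (2026) obtain for the logistic link.

### 3.3 Sharpness

Let $\mathcal E(d,M,K,p)$ be the supremum of $\mathbb E\Lambda_n$ over all $n$ and all models satisfying Assumption 1 with $d$ parameters, at most $M$ patterns, at most $K$ support points, and nonzero true probabilities at least $p$.

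**Theorem 3.6.** *There are universal $c_1,c_2>0$ such that, for $3\le d\le M$, $K\ge2$, and $p\le1/2$,*
$$
c_1d\log\min(1/p,MK/d)\le\mathcal E(d,M,K,p)\le c_2d\log\min(1/p,MK/d).
$$
*Moreover, as $p\to0$, uniformly in $1\le d\le M$ and $K\ge1/p$,*
$$
\mathcal E(d,M,K,p)=\{1+o(1)\}\,d\log(1/p).
$$
*Both statements remain true if the supremum is restricted to model (1) with any given positive log-concave density $r$ on $\mathbb R$.*

## 4 Conclusion

For concave likelihoods with finite support, the order of the likelihood ratio can be controlled without a quadratic approximation. The results assume independence and correct specification, and they do not assert a chi-square limit. The constants in (2) are explicit but not optimized, so the resulting critical values are conservative in regular problems.

## Appendix A

### A.1 Consequences of Helly's theorem

For a nonempty compact set $D\subseteq\mathbb R^d$, let $\operatorname{lexmin}D$ be its lexicographically smallest point. The first lemma is standard in the theory of fractional Helly theorems (Katchalski and Liu, 1979).

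**Lemma A.1.** *Let $D_1,\dots,D_m$ be compact convex subsets of a compact convex $P\subseteq\mathbb R^d$ with nonempty intersection, and let $v=\operatorname{lexmin}\bigcap_jD_j$. There is a set $I$ of $\min(d,m)$ indices such that $v=\operatorname{lexmin}(P\cap\bigcap_{j\in I}D_j)$.*

*Proof.* The set $B$ of points in $P$ that strictly precede $v$ is convex and misses $\bigcap_jD_j$. By Helly's theorem, some subfamily of $B,D_1,\dots,D_m$ with at most $d+1$ members has empty intersection. It includes $B$, because every $D_j$ contains $v$. Its other members give a suitable set of at most $d$ indices, and adding indices preserves the conclusion. □

The next lemma uses the principle behind sample compression (Littlestone and Warmuth, 1986) and scenario optimization (Calafiore and Campi, 2005): a point determined by $d$ specified constraints is independent of the remaining ones.

**Lemma A.2.** *Let $g_1,\dots,g_m$, $m\ge d$, be independent, nonnegative, quasi-concave random functions on $\Theta$ with $\mathbb Eg_j(\theta)\le1$ for every $\theta$. Let $w$ be a bounded, nonincreasing probability density on $[0,\infty)$. For every finite $\mathcal T\subseteq\Theta$,*
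$$
\mathbb E\max_{\theta\in\mathcal T}\left[\prod_{j=1}^mg_j(\theta)\ \min_{|I|=d}\prod_{j\in I}w\{g_j(\theta)\}\right]\le\binom md.\tag{5}
$$

*Proof.* For $u\in(0,\infty)^m$, let $D_j(u_j)=\operatorname{conv}\{\theta\in\mathcal T:g_j(\theta)\ge u_j\}$. By quasi-concavity, $g_j\ge u_j$ on $D_j(u_j)$. For $|I|=d$, let $v_I=\operatorname{lexmin}\bigcap_{j\in I}D_j(u_j)$ when the intersection is nonempty. This point depends only on $(g_j,u_j)_{j\in I}$ and takes finitely many values, all in $\Theta$. Let $E_I$ be the set of $u$ for which $v_I$ is defined and $u_j\le g_j(v_I)$ for all $j\notin I$.

Fix $\theta\in\mathcal T$. If $u$ is in the box $\prod_j(0,g_j(\theta)]$, then every $D_j(u_j)$ contains $\theta$, so Lemma A.1 shows that $u$ belongs to some $E_I$. On this box we also have $w(u_j)\ge w\{g_j(\theta)\}$. The box has volume $\prod_jg_j(\theta)$, so the expression in square brackets in (5) is at most
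$$
\sum_{|I|=d}\int_{E_I}\prod_{j\in I}w(u_j)\,\mathrm du
=\sum_{|I|=d}\int\mathbb I(v_I\text{ is defined})\prod_{j\notin I}g_j(v_I)\prod_{j\in I}w(u_j)\,\mathrm du_I.
$$
The right-hand side does not depend on $\theta$. Given $(g_j)_{j\in I}$, the product $\prod_{j\notin I}g_j(v_I)$ has mean at most one. Hence each summand has mean at most one. □

The following is a special case of Theorem 10 of Bulavka et al. (2020). We include a short proof by a dimension count, in the spirit of Alon and Kalai (1985).

**Lemma A.3.** *For $i=1,\dots,n$, let $\{D_i(k):k\in A_i\}$ be a finite family of compact convex, possibly empty, subsets of a compact convex $P\subseteq\mathbb R^d$. Suppose that $1\le L\le\min_i|A_i|$ is an integer and no point lies in more than $L$ members of any one family. Then the number of $k\in\prod_iA_i$ with $\bigcap_iD_i(k_i)\ne\emptyset$ is at most*
$$
\sum_{|I|\le d}L^{n-|I|}\prod_{i\in I}(|A_i|-L).\tag{6}
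$$

*Proof.* Identify each $A_i$ with a set of real numbers, and call the vectors being counted feasible. For feasible $k$, let $v(k)=\operatorname{lexmin}\bigcap_iD_i(k_i)$, take $I$ from Lemma A.1, and define on $\prod_iA_i$
$$
Q_k(z)=\prod_{i\in I}\mathbb I(z_i=k_i)\ \prod_{i\notin I}\ \prod_{l\ne k_i:\ v(k)\in D_i(l)}(z_i-l).
$$
Then $Q_k(k)\ne0$. Suppose $z$ is feasible and $Q_k(z)\ne0$. Since $z$ and $k$ agree on $I$, we have $v(z)\ge v(k)$ lexicographically. If equality holds, then $v(k)\in D_i(z_i)$ for all $i$, which forces $z=k$.

The $Q_k$ are therefore linearly independent. Indeed, in a nontrivial combination, choose an index $z$ with nonzero coefficient and smallest $v(z)$. At $z$, only that term is nonzero.

Each $Q_k$ is a polynomial with degree less than $|A_i|$ in $z_i$ for $i\in I$, and less than $L$ for $i\notin I$. It thus lies in the span of the monomials whose $i$th exponent is less than $|A_i|$ and which have at most $d$ exponents of size $L$ or more. The number of such monomials is (6). □

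### A.2 Probabilities bounded away from zero

We apply Lemma A.2 to the likelihood ratios of $m$ random blocks of observations, where $m$ does not depend on $n$. The weights $w$ then cause a second-order loss. To offset it we discard each observation with probability $\epsilon$, a device reminiscent of the random sampling of Clarkson and Shor (1989). The next lemma compares the loss with the resulting gain.

**Lemma A.4.** *Let $\epsilon\in(0,1/2]$, $\rho=1-\epsilon$, $s\in(0,1]$, $\tau\ge0$, and $0\le\kappa\le\epsilon e^{-s\tau}/3$. Put $q(u)=\rho e^u/(\epsilon+\rho e^u)$. For every real $u\le\tau$,*
$$
\log(\epsilon+\rho e^u)-\kappa q(u)\frac{e^{su}-1}{s}\ge\rho(1-\kappa)u.
$$

*Proof.* Let $J(u)=\int_0^{|u|}(1-e^{-v})\,\mathrm dv$. The integrand is concave, so $|u|(1-e^{-|u|})\le2J(u)$. We have
$$q(v)-\rho=\frac{\epsilon\rho(e^v-1)}{\epsilon+\rho e^v},$$
and the denominator lies between $\epsilon\max(1,e^v)$ and $\max(1,e^v)$. Thus $q(v)-\rho$ has the sign of $v$, and
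$$
\epsilon\rho(1-e^{-|v|})\le|q(v)-\rho|\le\rho(1-e^{-|v|}).
$$
The lower bound gives
$$
\log(\epsilon+\rho e^u)-\rho u=\int_0^u\{q(v)-\rho\}\,\mathrm dv\ge\epsilon\rho J(u).\tag{7}
$$
For $v\le\tau$ we have $|e^{sv}-1|\le e^{s\tau}(1-e^{-|v|})$ and $|e^{sv}-1|/s\le e^{s\tau}|v|$. Hence
$$
q(u)\frac{e^{su}-1}s-\rho u=\rho\int_0^u(e^{sv}-1)\,\mathrm dv+\{q(u)-\rho\}\frac{e^{su}-1}s\le3\rho e^{s\tau}J(u).\tag{8}
$$
Subtracting $\kappa$ times (8) from (7) completes the proof. □

**Lemma A.5.** *Let $F_1,\dots,F_n:\Theta\to[0,e^\tau]$ be independent, log-concave random functions with $F_i(\theta_*)=1$ and $\mathbb EF_i(\theta)\le1$ for every $\theta$. For $\lambda\in[1/3,1)$, $s\in(0,1]$, and countable $\mathcal T\subseteq\Theta$, the mean of $\sup_{\theta\in\mathcal T}\prod_iF_i(\theta)^\lambda$ is at most the right-hand side of (2).*

*Proof.* By monotone convergence we may assume $\mathcal T$ is finite and contains $\theta_*$. Set
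$$
\epsilon=\tfrac34(1-\lambda),\qquad\rho=1-\epsilon,\qquad m=\lceil6de^{s\tau}/\epsilon\rceil,\qquad\kappa=2d/m.
$$
The conditions of Lemma A.4 hold, and $\rho(1-\kappa)\ge1-4\epsilon/3=\lambda$.

Independently of each other and of the $F_i$, give each $i$ the label $0$ with probability $\epsilon$, and each label $j\in\{1,\dots,m\}$ with probability $\rho/m$. Let $g_j$ be the product of the $F_i$ with label $j$, with empty products equal to one. Products of log-concave functions are log-concave, so given the labels, $g_1,\dots,g_m$ satisfy the conditions of Lemma A.2.

Take $\xi=(m/d)^{1/s}$ and $w(u)=(2\xi)^{-1}\max(1,u/\xi)^{-2}$, which is a probability density. For $|I|=d$, the arithmetic–geometric mean inequality gives
$$
\prod_{j\in I}\max(1,g_j/\xi)^s\le\prod_{j\in I}\{1+(g_j/\xi)^s\}\le\Big(1+\frac1m\sum_{j=1}^mg_j^s\Big)^d.
$$
Consequently, Lemma A.2 and $\binom md\le(em/d)^d$ yield
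$$
\mathbb E\max_{\theta\in\mathcal T}V(\theta)\le(2e\xi m/d)^d,\qquad\text{where }
V=\Big(1+\frac1m\sum_{j=1}^mg_j^s\Big)^{-2d/s}\prod_{j=1}^mg_j.\tag{9}
$$

Now fix the $F_i$, and fix $\theta\in\mathcal T$ maximizing their product. The numbers $u_i=\log F_i(\theta)$ are finite, at most $\tau$, and have nonnegative sum. We bound from below the average of $V(\theta)$ over the labels.

Weight the law of the labels by $\prod_jg_j(\theta)$. The total mass is $\prod_i(\epsilon+\rho e^{u_i})$. After normalization the labels remain independent, and $i$ receives each label $j\ge1$ with probability $q(u_i)/m$. Under this law, $g_j(\theta)^s$ has mean
$$
\prod_{i=1}^n\left\{1+\frac{q(u_i)}m(e^{su_i}-1)\right\}\le e^{sA/m},\qquad\text{where }A=\sum_{i=1}^nq(u_i)\frac{e^{su_i}-1}s.
$$
Note that $A\ge\sum_iq(u_i)u_i\ge\rho\sum_iu_i\ge0$. Applying Jensen's inequality to the convex, decreasing map $z\mapsto(1+z)^{-2d/s}$, and then Lemma A.4, we get
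$$
\begin{aligned}
\mathbb E\{V(\theta)\mid F_1,\dots,F_n\}
&\ge(2e^{sA/m})^{-2d/s}\prod_i(\epsilon+\rho e^{u_i})\\
&=4^{-d/s}\exp\Big\{\sum_i\log(\epsilon+\rho e^{u_i})-\kappa A\Big\}\\
&\ge4^{-d/s}\exp\Big(\lambda\sum_iu_i\Big).
\end{aligned}
$$
Taking expectations and using (9),
$$
\mathbb E\max_{\theta\in\mathcal T}\prod_iF_i(\theta)^\lambda\le(2em/d)^d(4m/d)^{d/s}\le(2em/d)^{d(1+1/s)}.
$$
Finally, $m/d\le6.5e^{s\tau}/\epsilon$, so $2em/d\le48e^{s\tau}/(1-\lambda)$. □

*Proof of Theorem 3.1.* Apply Lemma A.5 with $F_i(\theta)=\min\{f^i_\theta(Y_i)/f^i_{\theta_*}(Y_i),e^\tau\}$. There are finitely many possible samples, so a single countable $\mathcal T$ realizes the supremum over $\Theta$ for all of them. □

*Proof of Corollary 3.2.* Take $\tau=\log(1/p)$. The bound on the mean is (3). The tail bounds follow from (2) and Markov's inequality with $s=1$ and, respectively, $\lambda=1/2$ and $\lambda=1-2d/t$. The latter uses $24e<66$. □

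*Proof of Theorem 3.3.* Let $\tau=\log(1/p)$, $\bar z=\min(z,e)$, and $\gamma(z)=z^2\bar z^{2/13}$. Define $z_i(\theta,y)=\{f^i_\theta(y)/f^i_{\theta_*}(y)\}^{1/2}$. With $(Y_i')$ an independent copy of the sample, put
$$
F_i(\theta)=z_i(\theta,Y_i)\,\gamma\{z_i(\theta,Y_i')\}.
$$
These functions are independent, log-concave, bounded by $e^{2\tau}$, and equal to one at $\theta_*$.

Fix $i$ and $\theta$, and abbreviate $z=z_i(\theta,Y_i)$ and $h=h_i(\theta)$. By (b), $\mathbb Ez^2=1$, $\mathbb Ez=1-h^2$, and $\mathbb E(z-1)^2=2h^2$. We have $\bar z^{2/13}\le1+2(\bar z-1)/13$ and
$$
2z^2(\bar z-1)-(z^2-1)\le(2e+1)(z-1)^2.
$$
Indeed, the left-hand side equals $(2z+1)(z-1)^2$ for $z\le e$, and its ratio to $(z-1)^2$ decreases for $z\ge e$. Since $2(2e+1)<13$, it follows that $\mathbb E\gamma(z)\le1+h^2$. Thus $\mathbb EF_i(\theta)\le(1-h^2)(1+h^2)\le1$.

Next let $\eta=1/\{39(1+2\tau)\}$ and $\lambda=1-\eta$. From $\log\bar z\ge1-1/z$ we get $\mathbb E(2z^2\log\bar z)\ge2h^2$. Also, $2\log z\le2\log\bar z+\tau\mathbb I(z>e)$ and $z^2\mathbb I(z>e)\le3(z-1)^2$. Jensen's inequality under the probability measure with density $z^2$ gives
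$$
\log\mathbb E\gamma(z)^\lambda\ge\mathbb E\Big[z^2\Big\{\frac{2\lambda}{13}\log\bar z-2\eta\log z\Big\}\Big]\ge\Big\{2\Big(\frac\lambda{13}-\eta\Big)-6\eta\tau\Big\}h^2\ge\frac{h^2}{13}.
$$

Apply Lemma A.5 with $s=1$ and $2\tau$ in place of $\tau$, and move the expectation over $(Y_i')$ inside the supremum. This gives
$$
\mathbb E\sup_{\theta\in\Theta}\exp\Big[\frac\lambda2\{\ell_n(\theta)-\ell_n(\theta_*)\}+\frac{H^2(\theta)}{13}\Big]\le\{1872(1+2\tau)e^{2\tau}\}^{2d}\le e^{8d(\tau+2)}.
$$
The conclusion follows from Markov's inequality. □

### A.3 Arbitrary true parameter

**Lemma A.6.** *Let $\delta>0$ and $\tau=2\log(1+1/\delta)$. For all $x\ge0$ and $u\in\mathbb R$,*
$$
x(u-\tau)_+\le\delta\{e^u-1-xu+(x-1)^2\}.
$$

*Proof.* The case $x=0$ is immediate. For $x>0$ and $T\ge1$, combine $Txu\le e^u+Tx\log(Tx)-Tx$ with $\log(Tx)\le2\log T+x/T-1$. This gives
$$
(T-1)xu\le e^u-1-xu+(x-1)^2+2x(T\log T-T+1).
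$$
Taking $T=1$ shows that the right-hand side in the lemma is nonnegative. Taking $T=1+1/\delta$ and using $T\log T-T+1\le(T-1)\log T$ shows that it is at least $x(u-\tau)$. □

*Proof of Theorem 3.4.* For part 1, let $c$ range over the pairs of a pattern and a support point that have positive true probability. Let $N_c$ be the observed count, $\mu_c=\mathbb EN_c$, and $u_c$ the log-ratio of the cell probabilities under $\theta$ and $\theta_*$. If $\ell_n(\theta)\ge\ell_n(\theta_*)$, then
$$
\sum_cN_cu_c\ge0,\qquad\sum_c\mu_c(e^{u_c}-1)\le0.
$$
Here $u_c=-\infty$ is possible only when $N_c=0$, and Lemma A.6 extends to that case with $0\cdot\infty=0$. Apply the lemma with $x=N_c/\mu_c$, multiply by $\mu_c$, and sum to get
$$
\sum_cN_c(u_c-\tau)_+\le\delta\sum_c\frac{(N_c-\mu_c)^2}{\mu_c}.
$$
The right-hand side does not depend on $\theta$, so it bounds $\Lambda_n-\Lambda_n^\tau$. Its mean is at most $\delta MK$. Take $\delta=d/(MK)$ and use (3).

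For part 2, let $(a,b]$ be the interval for $W_i$ determined by $Y_i$ and $\theta_*$. Changing $\theta$ shifts this interval by some $v\in\mathbb R$. Both $R$ and $\bar R=1-R$ are log-concave (Prékopa, 1973). Hence, for $v\le0$,
$$
R(b+v)-R(a+v)\le1-\frac{\bar R(b+v)}{\bar R(a+v)}\le1-\frac{\bar R(b)}{\bar R(a)}=\frac{R(b)-R(a)}{\bar R(a)}.
$$
For $v\ge0$ the same bound holds with $R(b)$ in the last denominator. The $i$th log-likelihood ratio is therefore at most $B_i=-\log\min\{R(W_i),\bar R(W_i)\}$, for every $\theta$. Thus $\Lambda_n\le\Lambda_n^\tau+\sum_i(B_i-\tau)_+$. Since $R(W_i)$ is uniform, $\mathbb E(B_i-\tau)_+\le2e^{-\tau}$. Take $\tau=\log(n/d)$ and use (3). □

*Proof of Theorem 3.5.* The mean of $e^{\Lambda_n}$ is the sum defining $S$, restricted to samples with positive true probability. This gives the first inequality in (4), and the last is immediate.

For the middle one, choose any $\theta_y\in\Theta$ for each sample $y$. Let $\mathcal T$ be the set of chosen points, and fix an integer $L\ge1$. For $z\in\mathcal Y_i$ and integers $1\le l\le L\sup_\theta f^i_\theta(z)$, put
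$$
D_i(z,l)=\operatorname{conv}\{\theta\in\mathcal T:f^i_\theta(z)\ge l/L\}.
$$
Add empty sets so that the $i$th family has exactly $\lfloor LS_i\rfloor\ge L$ members. By quasi-concavity, a point $\theta$ belongs to at most $\sum_z\lfloor Lf^i_\theta(z)\rfloor\le L$ of them. The sets $D_i(y_i,l_i)$ all contain $\theta_y$ whenever $l_i\le Lf^i_{\theta_y}(y_i)$ for every $i$. Lemma A.3 therefore gives
$$
\sum_y\prod_i\lfloor Lf^i_{\theta_y}(y_i)\rfloor\le L^n\sum_{|I|\le d}\prod_{i\in I}(S_i-1).
$$
Divide by $L^n$, let $L\to\infty$, and take the supremum over the $\theta_y$.

For sharpness, choose the $x_i$ so that any $\min(n,d)$ of them are linearly independent. Choose the finite cut points so that no $d+1$ of the hyperplanes $\{\theta:x_i^{\mathsf T}\theta=t^i_j\}$ meet. A set of these hyperplanes has a common point exactly when it has at most $d$ members, all with different $i$, and then its normals are independent. By Zaslavsky (1975), the number of open regions equals the number of such sets, including the empty one. This is the last expression in (4).

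Different regions determine different samples when $W_1=\dots=W_n=0$. Multiply all predictors and cut points by a common factor tending to infinity. The maximized likelihood of each of these samples tends to one. Because $r$ is positive, $\mathbb Ee^{\Lambda_n}=S$ throughout, which finishes the proof. □

### A.4 Sharpness

*Proof of Theorem 3.6.* Since $\min(1/p,MK/d)\ge2$, the first upper bound follows from Corollary 3.2 and Theorem 3.4. For the second, put $\tau=\log(1/p)$ and take $s=\tau^{-1/2}$ and $\lambda=1-1/\tau$ in (2). For $\tau\ge2$, Jensen's inequality gives
$$
\mathbb E\Lambda_n\le\frac{d(1+\tau^{1/2})\{\tau^{1/2}+\log(48\tau)\}}{1-1/\tau}=\{1+o(1)\}d\tau.
$$

For the lower bounds we use two models of the form (1). First, let $K_0=\lfloor\min(1/p,K)\rfloor$, $n=d$, $\Theta=[0,\infty)^d$, and $\theta_*=0$. For $L>1$, set
$$
\mathsf P_\theta(Y_i\le j)=R\{R^{-1}(j/K_0)-\theta_iL^{-j}\},\qquad j=1,\dots,K_0-1.
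$$
The true distribution is uniform on $\{1,\dots,K_0\}$. At $\theta_i=L^{y-1/2}$, the probability of $Y_i=y$ tends to $y/K_0$ as $L\to\infty$. Hence
$$
\mathcal E(d,M,K,p)\ge\frac d{K_0}\log(K_0!)\ge d\max\{\log K_0-1,\tfrac12\log K_0\}.\tag{10}
$$
This proves the lower bound in the second assertion.

The second model is a variant of the rare-success construction of Chardon et al. (2026). Let $m=\lfloor\min(1/p,3M/d)\rfloor\ge2$ and take distinct points $v_1,\dots,v_m$ on the unit circle. Consider $m$ binary responses with success probabilities $R(\beta_0+v_j^{\mathsf T}\beta)$, where the true values are $\beta_0=R^{-1}(1/m)$ and $\beta=0$. With probability $(1-1/m)^{m-1}\ge1/e$ there is exactly one success. A line then separates it from the failures, so the likelihood has supremum one and the log-likelihood ratio is at least $\log m$.

Take $\lfloor d/3\rfloor$ independent copies with separate parameters. They use at most $M$ observations, so
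$$
\mathcal E(d,M,K,p)\ge e^{-1}\lfloor d/3\rfloor\log m.\tag{11}
$$
Because $x\le\lfloor x\rfloor^2$ for $x\ge2$, we have $\log\min(1/p,MK/d)\le2\log K_0+2\log m$. The remaining lower bound follows from (10) and (11). □
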